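# LazyMix: Stopping Strategic Poisoners in Clustered Secure Aggregation When the Filter Has No False Alarms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered secure aggregation splits $n$ clients into $k$ public clusters of size $l$ and discards the clusters whose sums look poisoned. ClusterGuard proposes to identify attackers by counting how often each client lies in a discarded cluster. We ask whether attackers can be stopped when they see the clusters before choosing which ones to spoil. We assume a fixed coalition of at most $q$ attackers, unbiased public coins, and a filter that never flags an all-honest cluster.**

**If clusters are redrawn at random in every round, one attacker can spoil clusters forever unless the server risks expelling an honest client. If $q\ge k$, no clustering rule avoids this dilemma.**

**We then give LazyMix, a polynomial-time rule that changes clusters only after one is spoiled. Let $L=\ln(n/\delta)$. With probability $1-\delta$, it expels no honest client, and the total number of spoiled clusters is $O(qL)$ if $q<k/2$, and $O(qkL^2/(k-q))$ for every $q<k$ if $l$ is even. Thus $q<k$ is the exact threshold for even $l$ and small $\delta$. The colluding fraction of every cluster also stays within $O(L/\sqrt l)$ above that of the population. A lower bound, for rules that keep most members of each cluster active, matches $O(qL)$ when $q=\Theta(k)$, $\delta\le1/n$ and $L=O(q)$.**

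***Index Terms*—Federated learning, secure aggregation, traitor tracing, Byzantine robustness**

## I. Introduction

Secure aggregation hides individual model updates, so it also hides their authors when they are poisoned. ClusterGuard [1] compromises by revealing one sum per cluster and filtering these sums. To find the attackers, it redraws the clusters in every round and records how often each client has been in a flagged cluster [1, Section IV-G]. This works well in its experiments, where the attackers do not adapt to the clusters.

However, the clusters are public, because all clients verify the randomness that forms them. An attacker can therefore poison only when a chosen victim is in its cluster. The server cannot settle the matter by testing either client alone, since that would reveal an individual update.

This raises a question. *Can a server that uses only public clusters of equal size bound the total damage without expelling an honest client?* ClusterGuard assumes that there are fewer attackers than clusters, so that one cluster is always clean. For even $l$, we show that this same condition decides the question. Table I compares our bounds with earlier work. In the model of Section IV-A, our contributions are as follows:

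- We show that fresh random clustering fails under every detection rule, and that all clustering rules fail when $q\ge k$ (Theorems 1 and 2).
- We construct LazyMix, which succeeds for every $q<k$ when $l$ is even, and for $q<k/2$ otherwise. For $q\le(1-\varepsilon)k$ with $\varepsilon$ fixed, its damage is linear in $q$ up to logarithms. Attackers cannot steer it into forming a cluster of mostly colluders, once $l$ is large enough (Theorem 3).
- We prove a lower bound for rules that keep most members of each cluster active. It also shows that zero-error rules of this kind suffer nearly quadratic damage (Theorem 4).

**TABLE I. Comparison with tracing schemes that use $k$ groups**

| Scheme | Public groups | Equal sizes | Attackers | Spoiled groups |
|---|---|---|---|---|
| Fiat–Tassa [3] | Yes | No | $q<k/2$ | $O(q\log n)$ |
| Berkman et al. [4] | Yes | No | $q<k$ | $O(q^2+q\log n)$ |
| Dynamic Tardos [5], [6] | No | No | $q=\Omega(k)$ | $O((q^2/k)\log n)$ |
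| Fresh clusters, as in [1] | Yes | Yes | $q\ge1$ | unbounded (Theorem 1) |
| LazyMix | Yes | Yes | $q<k/2$ | $O(qL)$ |
| LazyMix, $l$ even | Yes | Yes | $q<k$ | $O(qkL\min\{1,L/(k-q)\})$ |

## II. Models and Preliminaries

### A. Clusters

There are $n=kl$ clients, with $k,l\ge2$. In each round the server partitions them into $k$ clusters of size $l$. It may permanently *expel* a client, and a client that has not been expelled is *live*. The server plays the seat of an expelled client itself and submits a zero update. For privacy, we count that seat as a colluder.

### B. Probability Tools

1. **Chernoff bounds.** Let $Y$ be a sum of independent Bernoulli variables. If $\mathbb EY\le\mu$ and $0<x\le1$, then $\Pr[Y\ge(1+x)\mu]\le e^{-x^2\mu/3}$. If $\mathbb EY=\mu\ge a$, then $\Pr[Y\le a]\le e^{-(\mu-a)^2/(2\mu)}$.
2. **Hoeffding's bound [12].** If $Y$ counts the marked elements in a uniform $h$-subset of a finite set, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2h/8}$.
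3. **Ville's inequality.** A nonnegative supermartingale $\Psi$ ever reaches $a$ with probability at most $\mathbb E\Psi_0/a$.
4. **Harris's inequality [15].** Under a product measure, increasing events hold together with probability at least the product of their probabilities.

### C. Perfect Matchings

Suppose a graph $\Gamma$ of even order has no perfect matching. Then some vertex set $A$ leaves at least $|A|+2$ odd components in $\Gamma-A$ [13]. We call $A$ a *Tutte set*. A perfect matching or a Tutte set can be found in polynomial time [14].

## III. Related Work

### A. Identification under secure aggregation

ClusterGuard [1] evaluates its frequency table experimentally. FedGT [2] tests overlapping groups and decodes under a probabilistic model of the test outcomes. Neither gives a guarantee against attackers who choose which tests fail. In online team formation [7], teams of two are regrouped adaptively, but each outcome is a fixed function of the members' types.

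### B. Dynamic traitor tracing

The closest work is that of Fiat and Tassa [3] and of Berkman, Parnas and Sgall [4]. There a server repeatedly partitions users, and a pirate reveals a group containing a traitor. They show that $q+1$ groups are necessary and sufficient for deterministic tracing. Their algorithms convict a user by giving it a group of its own, which secure aggregation forbids. The probabilistic schemes [5], [6] rely on assignments that are hidden from the attackers.

Theorem 2 adapts the impossibility argument of [3]. Merging sets in pairs and recording failures in a graph follows [4], and resembles dispute control [8]. Expulsion at a score threshold appears in [5].

### C. Random assignments under attack

The cuckoo rule [9] and the resampling schemes of [10] keep groups well mixed when an adversary triggers reassignments. They do not identify that adversary. Our analysis of repeated tests uses a union bound over execution logs, in the spirit of Moser and Tardos [11].

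## IV. Our Scheme

### A. Threat Model

A coalition $B$ of at most $q$ *attackers* is fixed before any coins are drawn. All other clients are *honest*. The attackers are computationally unbounded and see all past coins. Each round has three steps:

1. The server publishes the clusters.
2. The coalition *spoils* any clusters it chooses among those containing a live attacker.
3. The server learns which clusters were spoiled, and nothing else about $B$. It then draws fresh public coins and may expel clients.

A spoiled cluster models one that the filter discards, so we are assuming that the filter has no false alarms. The *damage* $M$ is the number of spoiled clusters, summed over all rounds. A rule is *$\delta$-sound* if, for every coalition of size at most $q$ and every strategy, it expels an honest client with probability at most $\delta$.

For privacy we also fix, in advance, a set $D\supseteq B$ of $\beta n$ colluders. The attackers may know $D$ and try to gather its members in one cluster.

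### B. Overview

LazyMix keeps the clients in $K$ *cells* of size $h=n/K$, starting from a uniformly random partition. A cell is *dirty* if it contains a live attacker, and *clean* otherwise.

The first component acts on an accused cell. It gives each member a strike and mixes the cell with one random other cell. To reach a victim in a clean cell, the attackers must trigger many remixes, and each costs them a strike. When $2q<K$, they run out of strikes first.

For $q<k/2$, the cells are simply the clusters. For larger $q$, the cells are half-clusters, so $K=2k$. A spoiled cluster then implicates two cells, and a second component works out which cells to accuse.

We use the parameters
$$\eta=\delta/3,\qquad T=\lceil288\ln(2n/\eta)\rceil,\qquad J=qT.$$

### C. Remixing

**Algorithm 1: Remix($P$)**

1. Give each live member of the accused cell $P$ one strike. Expel those who now have $T$ strikes.
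2. Choose $Q$ uniformly among the other $K-1$ cells.
3. Replace $P$ and $Q$ by a uniformly random split of $P\cup Q$ into two new cells of size $h$.

Expulsions occur only in a cell that is being replaced. Hence a cell is either clean or dirty for its whole life.

### D. Pairing

Let $l$ be even and $K=2k$. Put
$$c=k-q,\qquad N=2k+2J,\qquad\Lambda=\ln(10N/\eta),\qquad p=\min\{1,400\Lambda/c\}.$$
The server maintains a multigraph $\Gamma$ on the current cells. When two cells first coexist, it joins them by a *base edge* with probability $p$. A replaced cell disappears together with its edges and tests.

**Algorithm 2: One round with pairing**

1. While $\Gamma$ has no perfect matching, perform a *batch*:
   - Find a Tutte set $A$. Let $R$ be a largest component of $\Gamma-A$, and let $X$ be the set of cells outside $A\cup R$.
   - Open a new *test* for each $v\in X$. For each $a\in R$, add an edge $va$ to this test independently with probability $p$. The *limit* of the test is $\frac23p|R|$.
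2. Take a perfect matching. Publish the union of each matched pair of cells as a cluster.
3. Process the spoiled clusters in turn, skipping any that contains a cell already replaced. *Cut* (delete) the matching edge of the cluster. If it belongs to a test of $v$, and the number of cut edges in that test has reached its limit, call Remix($v$).

The sparse base graph forces most cells of $R$ to be clean. A clean cell therefore keeps about half the edges of each test. To force the same pairs to be tested again, the attackers must cut all the earlier edges between them.

### E. Putting it all Together

If $2q<k$, use the clusters as cells. After each round, call Remix on each spoiled cluster in turn, skipping those already replaced. Otherwise, use Algorithm 2. Within each cluster, secure aggregation runs as in [1].

## V. Security and Damage Analysis

All proofs are given in Appendix A.

### A. Limits of Identification

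**Theorem 1.** *Let $1\le q\le n/2$. Suppose a $\delta$-sound rule draws a uniform partition in every round, independently of the past. Then there is an attack with $q$ attackers such that, with probability at least $1-2\delta$, no attacker is expelled and $M=\infty$.*

**Remark.** While it runs, this attack spoils an expected fraction
$$1-\frac{2\binom{n-q}{l}-\binom{n-2q}{l}}{\binom nl}$$
of the clusters in each round. For the parameters $n=100$, $l=4$, $q=20$ used in [1], this is about 32%. Attackers who always poison spoil about 60%.

**Theorem 2.** *Let $k\le q<n$. Against every $\delta$-sound rule there is an attack with*
$$\Pr[M<\infty]\le\frac{\delta(q+1)}{q+1-k}.$$

### B. Guarantees of LazyMix

**Theorem 3.** *Let $1\le q<k$, $0<\delta<1$ and $L=\ln(n/\delta)$. Suppose that $2q<k$ or that $l$ is even. For every coalition, strategy and set $D$ as in Section IV-A, the following hold together with probability at least $1-\delta$.*

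1. *No honest client is expelled.*
2. *If $2q<k$, then $M\le2qT=O(qL)$. Otherwise,*
$$M\le111\,pkqT=O\!\left(qkL\min\left\{1,\frac L{k-q}\right\}\right).$$
3. *Every cluster in every round contains at most $\beta l+T\sqrt l$ members of $D$.*
4. *Each round takes time polynomial in $n$ and $L$.*

**Remark.** For even $l$ and $\delta<1/(k+2)$, Theorems 2 and 3 show that a $\delta$-sound rule with $\Pr[M<\infty]\ge1-\delta$ against all attacks exists exactly when $q<k$. The damage bound does not depend on the number of rounds. An attacker may escape expulsion by ceasing to spoil.

ClusterGuard's privacy analysis needs fewer than $t$ colluders per cluster, where $t$ is the sharing threshold. For $t=\tau l$ with $\tau>\beta$, part 3 provides this once $l>T^2/(\tau-\beta)^2$.

### C. Optimality

**Theorem 4.** *Let $1\le q\le k$ and $0<\delta\le1/4$. Suppose that against every attack, with probability at least $1-\delta$, a rule expels no honest client and always keeps more than $l/2$ live clients in every cluster. Then some attack achieves, with probability at least $1/3$,*
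$$M\ge\frac q8\cdot\frac{\ln\bigl(1/(4\delta+e^{-q/12})\bigr)}{\ln(13k/q)}.$$

**Remark.** LazyMix meets the hypothesis when Theorem 3 applies and $l\ge9T^2$, by part 3 with $D=B$. If $q=\Theta(k)$, $\delta\le1/n$ and $L=O(q)$, the lower bound is $\Omega(qL)$. In this regime LazyMix is optimal up to a constant for $q<k/2$, and up to $O(L/\varepsilon)$ for $q\le(1-\varepsilon)k$.

Letting $\delta\to0$ shows that zero-error rules suffer damage $\Omega(q^2/\ln(13k/q))$. With singleton groups and $q<k/2$, zero error costs only $O(q\log n)$ [3].

## VI. Discussion

**Odd cluster sizes.** For odd $l$ and $k/2\le q<k$, one can add $k$ seats played by the server and apply Theorem 3 with $l+1$ seats per cluster. These seats count as members of $D$.

**Scope.** The model excludes false alarms, which the filter of [1] can produce. It also says nothing about poison that passes the filter. The constants are large, so the results are asymptotic. Part 3 of Theorem 3 bounds the composition of clusters. It does not address inference from sums across rounds [16].

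**Remaining gaps.** We do not know whether the factor $k/(k-q)$ is needed. We also do not know whether the privacy requirement on $l$ can be lowered from order $L^2$ to order $L$.

## VII. Conclusion

Redrawing all clusters in every round lets attackers frame honest clients at no cost. Given a filter without false alarms, LazyMix makes them pay for each change of clusters. For even $l$, this bounds their total damage whenever there are fewer attackers than clusters, and no rule with small error can tolerate more.

## References

[1] Y. Zhao, Z. Wan, Z. Guan, G. Li, and M. Guo, "ClusterGuard: Secure clustered aggregation for federated learning with robustness," Cryptology ePrint Archive, 2024/2082.

[2] M. Xhemrishi, J. Östman, A. Wachter-Zeh, and A. Graell i Amat, "FedGT: Identification of malicious clients in federated learning with secure aggregation," *IEEE Trans. Inf. Forensics Security*, vol. 20, 2025.

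[3] A. Fiat and T. Tassa, "Dynamic traitor tracing," *J. Cryptology*, vol. 14, 2001.

[4] O. Berkman, M. Parnas, and J. Sgall, "Efficient dynamic traitor tracing," *SIAM J. Comput.*, vol. 30, 2001.

[5] T. Laarhoven, J. Doumen, P. Roelse, B. Škorić, and B. de Weger, "Dynamic Tardos traitor tracing schemes," arXiv:1111.3597.

[6] T. Laarhoven, J.-J. Oosterwijk, and J. Doumen, "Dynamic traitor tracing for arbitrary alphabets: Divide and conquer," arXiv:1206.6720.

[7] M. Eichhorn, S. Banerjee, and D. Kempe, "Online team formation under different synergies," arXiv:2210.05795.

[8] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," in *TCC*, 2006.

[9] B. Awerbuch and C. Scheideler, "Towards a scalable and robust DHT," in *SPAA*, 2006.

[10] B. Haeupler and A. Paramonov, "Maintaining random assignments under adversarial dynamics," arXiv:2604.05606.

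[11] R. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[13] W. T. Tutte, "The factorization of linear graphs," *J. London Math. Soc.*, vol. 22, 1947.

[14] J. Edmonds, "Paths, trees, and flowers," *Canad. J. Math.*, vol. 17, 1965.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[16] J. So, R. E. Ali, B. Güler, J. Jiao, and A. S. Avestimehr, "Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning," in *AAAI*, 2023.

## Appendix A: Security and Damage Analysis

### A. Proof for Theorem 1

Fix disjoint sets $B_0,B_1$ of size $q$. Consider the strategy that spoils exactly the clusters meeting both sets. Either set can carry it out until a member of $B_0\cup B_1$ is expelled. With the same coins, the two runs agree up to and including the first round with such an expulsion.

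That round expels a member of $B_0$ with probability at most $\delta$, because $B_0$ is honest when $B_1$ attacks. The same holds for $B_1$. So with probability at least $1-2\delta$, no such expulsion occurs. Independent uniform partitions almost surely contain infinitely many clusters meeting both sets. ∎

### B. Proof for Theorem 2

Fix a set $W$ of $q+1$ clients. Consider the strategy that spoils every cluster containing at least two live members of $W$. For each $u\in W$, the coalition $W\setminus\{u\}$ can carry it out, and the run does not depend on $u$. By soundness, the expected number of members of $W$ ever expelled is at most $\delta(q+1)$.

While $k+1$ members of $W$ are live, every round has a spoiled cluster. Thus $M<\infty$ requires at least $q+1-k$ expulsions from $W$. Markov's inequality gives the bound. ∎

### C. Proof for Theorem 3

**Lemma 1.** *Let $2q<K$. Suppose Remix is called only on dirty cells, chosen arbitrarily from the past. Then:*

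*(a) There are at most $J$ calls.*

*(b) With probability at least $1-\eta$, no honest client is expelled.*

*(c) With probability at least $1-\eta$, every cell contains at most $\beta h+T\sqrt h/2$ members of $D$.*

*Proof.* **(a)** Let $S$ be the total number of strikes given to attackers so far. Each call increases $S$, and $S\le qT$ always.

**(b)** Fix an honest client $v$. Let $s$ be its number of strikes, and let $Z$ be the number of live attackers in its cell. Define
$$\varphi(z)=\frac{z+\mathbf 1[z\ge1]}2,\qquad\psi(z)=1+\frac{\varphi(z)}8.$$
Condition on the past and on the accused cell $P$. Suppose that $Z=z$ and that $P$ has $z_P\ge1$ live attackers. Let $Z'$ be the value after the call. Expulsions only decrease $Z'$, so we may ignore them. When $v$ takes part in a remix, each other participant joins it with probability $(h-1)/(2h-1)\le1/2$.

*Case 1: $v\in P$.* Here $z=z_P\ge1$, so $h\ge2$. The number $Y$ of live attackers in $Q$ satisfies $\mathbb EY\le q/(K-1)\le1/2$. Hence $\mathbb EZ'\le z/2+1/4$.

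Suppose $z=1$. One given participant avoids $v$ with probability $h/(2h-1)\ge1/2$. Two given participants both avoid $v$ with probability $h/(2(2h-1))\ge1/4$. Therefore $\Pr[Z'=0\mid Y]\ge1/2-Y/4$ for every $Y$, and $\Pr[Z'=0]\ge3/8$. This gives
$$\mathbb E\varphi(Z')\le\tfrac12\left(\tfrac34+\tfrac58\right)=\tfrac{11}{16},\qquad\frac{\psi(1)-\mathbb E\psi(Z')}{\psi(1)}\ge\frac5{144}.$$

Suppose $z\ge2$. Then $\mathbb E\varphi(Z')\le(\mathbb EZ'+1)/2\le z/4+5/8$, so
$$\frac{\psi(z)-\mathbb E\psi(Z')}{\psi(z)}\ge\frac{2z-1}{4(z+17)}\ge\frac3{76}>\frac5{144}.$$
In both situations $\mathbb E\psi(Z')\le e^{-5/144}\psi(z)$.

*Case 2: $v\notin P$.* Its cell changes only if it is chosen as $Q$, which has probability $1/(K-1)$. Given this event, $\mathbb EZ'\le(z+z_P)/2$, and consequently $\mathbb E\varphi(Z')\le\varphi(z)+z_P/2$. To see this, use $\varphi(Z')\le Z'$ when $z=0$, and $\varphi(Z')\le(Z'+1)/2$ when $z\ge1$. Overall,
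$$\mathbb E\psi(Z')\le\psi(z)+\frac{z_P}{16(K-1)}\le\psi(z)\exp\left(\frac{z_P}{16(K-1)}\right).$$

Each call increases $S$ by $z_P$, and only Case 1 increases $s$. It follows that
$$\Psi=\psi(Z)\exp\left(\frac{5s}{144}-\frac S{16(K-1)}\right)$$
is a nonnegative supermartingale. Initially $\mathbb EZ\le q/K$, so $\mathbb E\Psi_0\le2$.

We always have $S\le(K-1)T/2$. Hence $s=T$ implies $\Psi\ge e^{T(5/144-1/32)}=e^{T/288}$. By Ville's inequality, $v$ is expelled with probability at most $2e^{-T/288}\le\eta/n$. A union bound proves (b).

**(c)** For a cell $C$, put $f_C=\exp\bigl(2(|C\cap D|-\beta h)/\sqrt h\bigr)$, and let $\Phi=\sum_Cf_C$. Hoeffding's bound gives $\mathbb E\Phi_0\le K\sqrt e$. Given $P$ and $Q$, it also bounds the expected value of $f$ on each new cell by $\sqrt{ef_Pf_Q}$. The expected increase of $\Phi$ is therefore at most
$$2\sqrt{ef_Pf_Q}-f_P-f_Q\le(e-1)f_Q.$$
Averaging over $Q$ shows that $\Phi_j/\rho^j$ is a supermartingale, where $j$ counts calls and $\rho=1+(e-1)/(K-1)$.

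By (a), $\rho^j\le e^{(e-1)T/2}\le e^{0.86T}$. Ville's inequality shows that, with probability at least $1-\eta$, at all times
$$\Phi\le K\sqrt e\,e^{0.86T}/\eta\le e^T.$$
Then every $f_C$ is at most $e^T$, which is (c). ∎

**Lemma 2.** *Let $q<k$. With probability at least $1-\eta$, Algorithm 2 accuses only dirty cells, performs fewer than $48kN$ batches, and has $M\le37pkN$.*

*Proof.* Let $E$ be the number of test coins tossed so far, that is, the sum of $|X||R|$ over all batches. Put $E^*=48kN$. Stop the run just before the first accusation of a clean cell, or just after the first batch that makes $E\ge E^*$.

By Lemma 1(a), the stopped run has at most $J$ accusations, and hence at most $N$ cells. At most $2kN$ unordered pairs of cells ever coexist.

We exclude four bad events, each of probability at most $\eta/4$, and show that the run is then never stopped. All four are impossible when $p=1$. When estimating their probabilities, we may thus assume $pk\ge pc=400\Lambda$. In all cases $pk\ge1$.

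**Step 1: the base edges.** Number the cells in order of creation. Draw the base coins for all pairs in $[N]$ in advance, and reveal each when its two cells first coexist. Let $\gamma=\lceil c/3\rceil$.

The first bad event is that some two disjoint $\gamma$-subsets of $[N]$ have no successful coin between them. Its probability is at most $N^{2\gamma}e^{-p\gamma^2}\le\eta/4$.

The second is that more than $4pkN$ base edges are created. By the Chernoff bound, its probability is at most $e^{-2pkN/3}\le\eta/4$.

An edge between clean cells is never cut. So any two disjoint sets of $\gamma$ current clean cells are joined in $\Gamma$.

**Step 2: the shape of a batch.** We claim that in every batch
$$|X|>|A|,\qquad|R|>2c/3,\qquad\text{fewer than }|R|/2\text{ cells of }R\text{ are dirty}.\tag{1}$$

Put $m=k-|A|$. There are at least $|A|+2$ components, so $m\ge1$ and $|X|\ge|A|+1$. At least $2k-q-|A|=m+c$ clean cells lie outside $A$, and $m+c\ge3\gamma-2$.

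Some component $R'$ contains at least $\gamma$ of these clean cells. Otherwise, a union of components would contain between $\gamma$ and $2\gamma-2$ of them. It would leave at least $\gamma$ outside, contrary to Step 1.

By Step 1 again, at most $\gamma-1<c/3$ of them lie outside $R'$. Hence $R'$ contains more than $m+2c/3$ clean cells.

Counting the remaining components gives $|R'|\le2k-|A|-(|A|+1)=2m-1$. It also shows that any other component has at most $2m-|R'|<m$ cells. Thus $R=R'$, and (1) follows.

**Step 3: no clean cell is accused.** In a test of a clean cell, only edges to dirty cells can be cut. Given the past and (1), the number of these edges is binomial with mean at most $p|R|/2$. It reaches $\frac23p|R|$ with probability at most
$$e^{-p|R|/54}\le e^{-pc/81}\le e^{-4\Lambda}.$$
The third bad event is that this happens in some test of a clean cell. The stopped run has at most $E^*+k^2\le25N^2$ tests. So this event has probability at most $25N^2e^{-4\Lambda}\le\eta/4$.

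**Step 4: $E$ never reaches $E^*$.** A test loses fewer edges by cutting than its limit, unless it triggers an accusation. In that case it exceeds the limit by less than one. Therefore
$$\#\{\text{cut test edges}\}\le\tfrac23pE+J.\tag{2}$$

Suppose the run is stopped with $E\ge E^*$. Then $J<pE/12$, so fewer than $\frac34pE$ test edges have been cut.

Call the test coin of an ordered pair $(v,a)$ *superseded* if a later batch tosses a coin for the same ordered pair of cells. At that later batch, both cells still exist and lie in different components of $\Gamma-A$. So every successful superseded coin created an edge that was cut.

At most $4kN\le E/12$ coins are not superseded. Thus at least $\frac{11}{12}E$ coins are superseded, and fewer than $\frac34pE$ of them succeeded. This is the fourth bad event. Since the attackers influence which coins are superseded, we bound its probability by summing over logs.

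Keep the cells in $2k$ slots, with the outputs of a remix taking the slots of its inputs. The *log* of the run is a word with one letter for each batch and each accusation. A batch letter specifies the slots of $A$ and $X$, and satisfies the two size conditions in (1). An accusation letter specifies the slots of $P$ and $Q$.

Draw all test coins in advance, indexed by a batch number and two slots. A fixed log $\sigma$ determines $E(\sigma)$ and the indices of the superseded coins. If $E(\sigma)\ge E^*$, these fixed coins have at least $\frac{11}{12}pE(\sigma)$ successes in expectation. By the Chernoff bound, they have fewer than $\frac34pE(\sigma)$ with probability at most $e^{-pE(\sigma)/66}$.

Give each accusation letter weight $1/(16k^2)$. These weights sum to at most $1/4$. Give each batch letter weight
$$e^{-p|X||R|/132}\le e^{-|X|pc/198}\le e^{-2\Lambda|X|}.$$
Because $|A|<|X|$, there are at most $N^{2x}$ batch letters with $|X|=x$. Since $N^2e^{-2\Lambda}\le1/100$, the batch weights also sum to at most $1/4$.

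Let the weight of a word be the product of the weights of its letters. All words together have weight at most $\sum_{i\ge0}2^{-i}=2$. Summing over logs with $E(\sigma)\ge E^*$ and at most $J$ accusations gives
$$\sum_\sigma e^{-pE(\sigma)/66}\le2\,(16k^2)^Je^{-pE^*/132}\le2e^{\Lambda N}e^{-145\Lambda N}\le\eta/4.$$

**Step 5: the damage.** Outside the four bad events, the run is never stopped. So $E<E^*$ throughout, which also bounds the number of batches.

Each spoiled cluster either causes a cut or is skipped. Each accusation causes at most one skip, namely of the cluster containing $Q$. By Step 1 and (2),
$$M\le4pkN+\tfrac23pE^*+2J\le37pkN.\qquad∎$$

*Proof of Theorem 3.* Suppose $2q<k$. Every accused cell is a spoiled cluster that has not yet been replaced, so it is dirty. Each accusation causes at most one skip. Lemma 1 with $K=k$ gives $M\le2J$, together with parts 1 and 3. Part 4 is immediate.

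Now suppose $2q\ge k$ and $l$ is even. Then $K=2k>2q$. Apply Lemma 1 to the run stopped just before the first accusation of a clean cell. By Lemma 2, with probability at least $1-\eta$ there is no such accusation. The conclusions of both lemmas therefore hold together with probability at least $1-3\eta=1-\delta$.

We have $N\le4q+2qT\le3qT$ and $\Lambda=O(L)$, which gives part 2. A cluster consists of two cells of size $l/2$, so it has at most $\beta l+T\sqrt{l/2}$ members of $D$. Finally, there are fewer than $48kN$ batches, each taking polynomial time. ∎

### D. Proof for Theorem 4

Put $\omega=4\delta+e^{-q/12}$ and $\pi=q/(13k)$. The claim is trivial unless $\omega<1$. Let $r=\lfloor\ln(1/\omega)/\ln(1/\pi)\rfloor$, so that $\pi^r\ge\omega$.

Fix a coalition $F$ of size $\lceil q/2\rceil$ that spoils every cluster containing one of its live members. A round is *solo* for $v\in F$ if $v$ is the only live member of $F$ in its cluster. Distinct pairs of a client and one of its solo rounds correspond to distinct spoiled clusters.

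Let $G_v$ be the event that $v$ is expelled after at most $r$ solo rounds, and that until then every cluster has more than $l/2$ live clients. We show that $\Pr[G_v]\le1/4$.

Choose a set $H$ outside $F$ by including each client independently with probability $q/(4n)$, independently of the server's coins. Consider the coalition $(F\setminus\{v\})\cup H$, for which $v$ is honest. The members of $F\setminus\{v\}$ act as before. The members of $H$ spoil the cluster of $v$ whenever they can, and no other cluster.

Fix server coins for which the original run lies in $G_v$. In each solo round, $v$ has at least $\lfloor l/2\rfloor\ge l/3$ live cluster-mates, all outside $F$. The set $H$ contains one of them with probability at least $1-e^{-q/(12k)}\ge\pi$. By Harris's inequality, this happens in all solo rounds with probability at least $\pi^r$. In that case the two runs agree until $v$ is expelled.

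By the Chernoff bound, $|H|>q/2$ has probability at most $e^{-q/12}$. Otherwise, the new coalition has at most $q$ members. Soundness gives
$$\delta\ge\Pr[G_v]\,(\pi^r-e^{-q/12})\ge4\delta\Pr[G_v].$$

Call $v$ *costly* if it is never expelled or has more than $r$ solo rounds. This has probability at least $1-1/4-\delta\ge1/2$. The expected fraction of members of $F$ that are not costly is thus at most $1/2$. By Markov's inequality, with probability at least $1/3$, at least $|F|/4$ members are costly.

If one of them is never expelled, then $M=\infty$. Otherwise,
$$M\ge\frac{|F|}4(r+1)\ge\frac q8\cdot\frac{\ln(1/\omega)}{\ln(1/\pi)}.\qquad∎$$
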